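# Sensing-Energy Limits of ISAC-Enabled Federated Softmax Regression: $K$ SNR Levels Cost a $K$-Fold Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL) with integrated sensing and communication (ISAC), the sensing energy of a device fixes the product of its dataset size and its sensing signal-to-noise ratio (SNR). Jiang, Meng, Temiz and Masouros bound the optimality gap by the reciprocal of such a product, and their allocation equalizes the SNRs. We determine how small the gap on clean data can be. We treat $\ell_2$-regularized softmax regression in fixed dimension, with Gaussian feature noise of known SNR. The data law ranges over a small nonparametric neighborhood of a light-tailed, nondegenerate law. Let $K$ devices with IID data each choose one uncapped SNR, and let their budgets grow in proportion, the largest being $B$. As $B\to\infty$ and then the neighborhood shrinks, the minimax gap over all allocations and all learning algorithms is asymptotic to

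$$\frac{V\Lambda^2}{4\pi^2}\cdot\frac{\ell_K(B)}{B}.$$

Here $\ell_K$ is the $K$-fold iterated logarithm, $V$ is the noiseless efficiency constant, and $\Lambda$ is the largest distance between two optimal class vectors. The optimal SNRs form an exponential tower, whereas equal SNRs give order $\log B/B$. For a freely divisible budget, order $1/B$ is attainable exactly when $\log^*B-O(1)$ SNR levels are available. If the device laws differ by $\zeta$ in weighted total variation, the gap has order $\ell_K(B)/B+\min\{\zeta^2,\log B/B\}$.

## I. Introduction

An ISAC device acquires its own training data. Accumulating more snapshots per sample improves each sample but leaves fewer of them. Jiang et al. [1] brought this trade-off into the convergence analysis of FL. For dataset sizes $D_k$, sensing SNRs $\gamma_k$ and upload success probabilities $q_k$, the statistical term of their bound is proportional to

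$$\frac{K}{\min_k\gamma_k\cdot\sum_kD_kq_k}. \tag{1}$$

Since $D_k\gamma_k$ is proportional to sensing energy, (1) predicts a gap inversely proportional to energy. Its minimizer in [1] gives all devices the same SNR whenever the lower power limits are inactive.

Nevertheless, noise in the features also biases the gradient. Persistent floors caused by sensing noise appear in the FL analysis of [2]. Such a floor need not bind a learner that corrects for the noise. It therefore remains to find what the best allocation and the best learner achieve together.

The correction itself has a long history in statistics. The complex poles of the logistic function rule out an exactly unbiased correction [3]. Conditional scores avoid this obstacle when the logistic model is correctly specified [4], which we do not assume. At one fixed noise level, deconvolution gives errors of the form $\exp(-c\sqrt{\log n})$ for analytic targets. Butucea and Taupin [5] prove such upper bounds for M-estimators, and Pensky [6] gives minimax bounds for linear functionals. Delaigle and Meister [7] treat density estimation with unequal noise levels. In these works the noise levels are given, not chosen.

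Mixing many cheap samples with a few accurate ones is the principle of multilevel Monte Carlo [8], and its value for generative models is studied in [9]. Lower bounds for allocating repeated measurements appear in [10], [11], where the number of distinct replication counts is unrestricted. The model of [1] has a different constraint: *each device has one snapshot count*, so only $K$ noise levels exist. We know of no earlier result that determines the price of this constraint.

In this paper, we determine that price for regularized softmax regression, in the local minimax sense and under the assumptions of Section III-A. The contributions are as follows.

- We bound the minimax gap of every allocation from both sides by one explicit quantity, with an arbitrarily small slack in one exponent (Theorem 1). We also show when sensing noise costs asymptotically nothing (Theorem 2).
- For IID data and uncapped SNRs, we obtain the optimal gap with its exact constant (Theorem 3). For $K\ge2$, the optimal allocation improves on every equal-SNR allocation by an unbounded factor. Even so, no fixed number of devices reaches order $1/B$.
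- We show that $\log^*B-O(1)$ SNR levels are necessary and sufficient for order $1/B$ (Theorem 4). We also determine how much heterogeneity the gain survives (Theorem 5).

The lower bounds hold for a server that sees all sensed data. The upper bounds are attained by a federated gradient method that tolerates outages.

## II. System Model

### A. Sensing for Data Collection

A clean sample $(x,y)\in\mathbb R^d\times\{1,\dots,M\}$, with $M\ge2$, has an unknown law $Q$. Device $k$ records $D_k$ independent samples

$$(\tilde x,y),\qquad \tilde x=x+\gamma_k^{-1/2}Z,\qquad Z\sim\mathcal N(0,I_d),$$

where $Z$ is independent of $(x,y)$. For features of unit power per coordinate, $\gamma_k$ is the sensing SNR of [1]. The devices are independent, and they share the same $Q$ except in Section IV-D.

In [1], sensing for time $T^s$ at power $p_k^s$, with $L_k^s$ snapshots of length $\tau_k$ per sample, gives $\gamma_k=A_kp_k^sL_k^s$ and $D_k=T^s/(L_k^s\tau_k)$. Here $A_k$ is the average channel gain relative to the noise. Hence

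$$D_k\gamma_k=(A_k/\tau_k)\,p_k^sT^s,$$

and we measure sensing energy by this product.

An *allocation* $\mathcal A$ is a list of integers $D_k\ge0$ and known SNRs $\gamma_k\ge\gamma_0$, where $\gamma_0\in(0,1]$ is fixed. To let the energy grow, we drop the caps that [1] places on $T^s$ and $L_k^s$. Restoring them can only increase the minimax gap.

### B. Training and Uploading

The model $w=(w_1,\dots,w_M)$ has one vector in $\mathbb R^d$ per class. Put

$$S_w(x)=\sum_ce^{\langle w_c,x\rangle},\qquad \sigma_c(w;x)=e^{\langle w_c,x\rangle}/S_w(x).$$

For a fixed $\mu>0$, the objective on clean data is

$$F_Q(w)=E_Q\big[\log S_w(x)-\langle w_y,x\rangle\big]+\tfrac\mu2\|w\|^2 .$$

Its minimizer is $w^Q$, and the gap is $G_Q(w)=F_Q(w)-F_Q(w^Q)$. We have $\nabla F_Q=\mu w+E_Qg$, where $g(w;x,y)$ has blocks $(\sigma_c(w;x)-1\{y=c\})x$. The case $M=2$ is logistic regression.

In each round a device may upload one real vector of the size of $w$. Uploads succeed independently, with probabilities $q_k\ge q_{\min}>0$.

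### C. Problem Formulation

For a signed measure $\nu$, let $\|\nu\|_*=\int e^{\|x\|}\,d|\nu|$. Fix a reference law $P$. For $0<\delta\le1$, let $\mathcal U_\delta$ be the set of laws $Q$ with $\|Q-P\|_*\le\delta$. The minimax gap of an allocation is

$$\mathcal R_\delta(\mathcal A)=\inf_{\hat w}\ \sup_{Q\in\mathcal U_\delta}E\,G_Q(\hat w).$$

The infimum runs over all randomized functions of all sensed data, and the learner may know $P$. Our problem is to minimize $\mathcal R_\delta(\mathcal A)$ under a sensing-energy budget.

## III. Minimax Analysis of ISAC-FL

### A. Assumptions

Define $\Lambda(w)=\max_{c,c'}\|w_c-w_{c'}\|$ and

$$H_Q=\nabla^2F_Q(w^Q),\qquad \Sigma_Q=\operatorname{Cov}_Q\,g(w^Q;x,y),\qquad V_Q=\tfrac12\operatorname{tr}(H_Q^{-1}\Sigma_Q).$$

**Assumption 1.** The reference law satisfies $E_Pe^{\|x\|}<\infty$.

**Assumption 2.** The class vectors $w^P_1,\dots,w^P_M$ are affinely independent, and $V_P>0$.

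For $M=2$, affine independence only requires $w_1^P\ne w_2^P$. Both assumptions hold throughout, and we write

$$\Lambda=\Lambda(w^P),\qquad V=V_P,\qquad a=\pi/\Lambda .$$

Positive constants $c,C$ may depend on $P,\mu,d,M,\gamma_0,\delta$ and on the exponents $b,b'$ used below. They never depend on the allocation. They depend on $K$ only where $K$ is declared fixed.

### B. Sensing-Dependent Gradient Error

The number $a$ is the distance from real inputs to the complex poles of the softmax.

**Lemma 1.**

(i) If $\Lambda(w)\le R$ and $z\in\mathbb C^d$ has $\|\operatorname{Im}z\|\le\bar b<\pi/R$, then $S_w(z)\neq0$ and $|\sigma_c(w;z)|\le1/\cos(\bar bR/2)$.

(ii) For every $b>a$, there are $x_0\in\mathbb R^d$, a unit vector $v$ and $r\in(0,b)$ with $S_{w^P}(x_0+irv)=0$.

*Proof.* See Appendix B. ∎

Noise damps the power at frequency $t$ by $e^{-t^2/\gamma_k}$. We therefore define

$$N(t)=1+\sum_kD_ke^{-t^2/\gamma_k},\qquad n=N(0),\qquad \Psi_b=\sup_{t\ge0}\frac{e^{-2bt}}{N(t)} .$$

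Note that $1/n\le\Psi_b\le1$.

Fix $b\in(0,a)$, and choose $R>\Lambda$ and $\bar b>b$ with $\bar bR<\pi$. The set

$$\mathcal W=\{w:\ \Lambda(w)\le R,\ \|w\|\le1+\sqrt{2\log M/\mu}\}$$

is convex and compact, and it contains $w^P$ in its interior. Choose $\delta_b\in(0,1]$ so that, for some $r_0>0$, the ball of radius $r_0$ around $w^Q$ lies in $\mathcal W$ for every $Q\in\mathcal U_{\delta_b}$.

Let $p(x)=(1+\bar b^2+x^Tx)^{d+2}$, and define

$$\Theta_y(w;\omega)=\frac1{(2\pi)^{d}}\int\frac{g(w;x,y)}{p(x)}e^{-i\langle\omega,x\rangle}dx,\qquad U_\gamma(\omega;\tilde x)=p(-i\nabla_\omega)\,e^{\|\omega\|^2/(2\gamma)+i\langle\omega,\tilde x\rangle}.$$

We estimate the gradient by

$$\hat m_y(\omega)=\frac1{N(\|\omega\|)}\sum_k\sum_{j=1}^{D_k}e^{-\|\omega\|^2/\gamma_k}\,1\{y_{kj}=y\}\,U_{\gamma_k}(\omega;\tilde x_{kj}),$$

$$\hat g(w)=\mu w+\operatorname{Re}\sum_y\int\Theta_y(w;\omega)\,\hat m_y(\omega)\,d\omega . \tag{2}$$

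The frequency-dependent weights follow [7]. Apart from $\mu w$, (2) is a sum over samples, so each device can compute its own share.

**Proposition 1.** Let $\Delta=\sup_{w\in\mathcal W}\big(\|\hat g-\nabla F_Q\|+\|\partial_w(\hat g-\nabla F_Q)\|\big)$. Then $\|\Delta\|_{L^4}\le C\sqrt{\Psi_b}$ for all $Q\in\mathcal U_1$.

*Proof.* See Appendix B. ∎

Let $L=\mu+\sup_{Q\in\mathcal U_1}E_Q\|x\|^2$ and $\varrho=1-\mu/L$. The learner is projected gradient descent with growing batches, as in [12].

> **Algorithm 1** (with an integer parameter $J\ge0$).
> Set $I=\lceil\log n/\log(1/\varrho)\rceil$ and $w^{(0)}=0$. For $j=1,\dots,I+J$:
> 1. Let $\hat g_j$ be (2) for the subsample in which device $k$ keeps its first $\lceil\varrho^{(I-j)_+}D_k\rceil$ samples.
> 2. Each device uploads its share of $\hat g_j(w^{(j-1)})$, repeating the upload until it is received.
> 3. The server sets $w^{(j)}=\operatorname{Proj}_{\mathcal W}\big(w^{(j-1)}-\hat g_j(w^{(j-1)})/L\big)$.

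### C. Minimax Bounds

The converse rests on a perturbation that moves the optimum but is almost erased by the noise. A superscript $\gamma$ on a measure denotes its image under sensing noise.

**Lemma 2.** Fix $b>a$ and $\delta\in(0,1]$. There are a law $Q_0$, constants $t_0,\theta_0>0$ and signed measures $\nu_t$ with $\|\nu_t\|_*\le C$ that have the following property. For $t\ge t_0$, $0\le\theta\le\theta_0$ and $\gamma\ge\gamma_0$, the measure $Q=Q_0+\theta\nu_t$ is a law in $\mathcal U_\delta$, and

$$\chi^2(Q^\gamma\|Q_0^\gamma)\le C\theta^2e^{-t^2/\gamma},\qquad \|w^Q-w^{Q_0}\|\ge c\,\theta e^{-bt}.$$

**Theorem 1.** Let $0<b<a<b'$. For every $K$ and every allocation:

(i) $\mathcal R_\delta(\mathcal A)\ge c\Psi_{b'}$ for each $\delta\in(0,1]$.

(ii) For $\delta\le\delta_b$, Algorithm 1 has expected gap at most $C\Psi_b$, uniformly over $\mathcal U_\delta$.

*Proof.* Both results are proved in Appendix C. ∎

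**Theorem 2.** Consider a sequence of allocations with $n\to\infty$.

(i) $\liminf n\mathcal R_\delta(\mathcal A)\ge V$ for each $\delta\in(0,1]$.

(ii) Suppose also that $\min_k\gamma_k\to\infty$ and that $n\Psi_b$ is bounded for some $b<a$. Then, for $\delta\le\delta_b$,

$$\limsup n\mathcal R_\delta(\mathcal A)\le V_\delta:=\sup_{Q\in\mathcal U_\delta}V_Q .$$

Algorithm 1 approaches this bound as its constant $J$ increases, and $V_\delta\to V$ as $\delta\to0$.

*Proof.* See Appendix D. ∎

Part (i) is the classical noiseless bound. Part (ii) shows that noisy samples can attain it.

### D. Problem Transformation

Theorem 1 replaces the surrogate (1) by $\Psi_b$ with $b$ close to $a$. To see the difference, suppose that all SNRs are at most a fixed $\gamma_{\max}$. Then $N(t)\le2$ at $t=\sqrt{\gamma_{\max}\log n}$, so

$$\mathcal R_\delta(\mathcal A)\ge c\exp\big(-2b'\sqrt{\gamma_{\max}\log n}\big). \tag{3}$$

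This is the type of rate known from [5], [6]. It decays more slowly than any power of $n$, whereas (1) is $O(1/n)$ for fixed $K$.

Thus no algorithm attains Theorem 1 of [1] for the loss on clean data. This is so even for $d=1$ and $M=2$, where the strong convexity, smoothness, IID and input-Lipschitz conditions of [1] all hold. The discrepancy arises in Appendices B and C of [1], which treat the noise-induced gradient error as having mean zero.

## IV. Optimal Sensing Allocation

Define $\ell_0(B)=B$ and $\ell_{j+1}(B)=\max\{1,\log\ell_j(B)\}$. Let $\log^*B$ be the least $j$ with $\ell_j(B)=1$.

### A. A Constraint on Consecutive SNRs

The mechanism is as follows. A device with SNR $\gamma$ handles frequencies up to about $2a\gamma$ at no loss. The remaining frequencies have squared effect about $e^{-4a^2\gamma}$ on the optimum. The next device needs only that fraction of the samples, so it can afford an exponentially larger SNR. The next lemma shows that no larger jump is possible.

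**Lemma 3.** Fix $b>a$. Suppose that $\sum_kD_k\gamma_k\le\bar B$ and $\mathcal R_\delta(\mathcal A)\le\lambda/\bar B$, where $\bar B,\lambda\ge1$. Assign the SNR $\bar B$ to devices without samples, and sort so that $\gamma_1\le\dots\le\gamma_K\le\gamma_{K+1}:=\bar B$. Then $\gamma_1\le C\lambda$, and

$$\log\gamma_{j+1}\le4b^2\gamma_j+C(1+\log\lambda),\qquad j=1,\dots,K .$$

*Proof.* See Appendix E. ∎

### B. Individual Energy Budgets

**Theorem 3.** Fix $K$ and $1=\beta_1\ge\dots\ge\beta_K>0$. Let $\mathcal R^*_\delta(B)$ be the infimum of $\mathcal R_\delta(\mathcal A)$ subject to $D_k\gamma_k\le\beta_kB$ for all $k$. For each $\delta\in(0,1]$,

$$\liminf_{B\to\infty}\frac{B\,\mathcal R^*_\delta(B)}{\ell_K(B)}\ \ge\ \frac{V\Lambda^2}{4\pi^2},\qquad\text{and}\qquad \lim_{\delta\to0}\limsup_{B\to\infty}\frac{B\,\mathcal R^*_\delta(B)}{\ell_K(B)}=\frac{V\Lambda^2}{4\pi^2}.$$

This value is approached, as $b_1\uparrow a$, by the allocations

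$$\gamma_k=(1+o(1))\frac{\ell_{K+1-k}(B)}{4b_1^2},\qquad D_k=\Big\lfloor\frac{\beta_kB}{\gamma_k}\Big\rfloor . \tag{4}$$

Conversely, allocations with gap $O(\ell_K(B)/B)$ must satisfy $\gamma_k\ge(1-o(1))\ell_{K+1-k}(B)/(4a^2)$ after sorting as in Lemma 3.

If all devices must use the same SNR, the two displayed limits hold with $B/\ell_K(B)$ replaced by $B\sum_k\beta_k/\log B$.

*Proof.* See Appendix E. ∎

For $K\ge2$, equalizing the SNRs therefore loses a factor of order $\log B/\ell_K(B)$, whichever learner is used. In (4), the device with the *largest* budget senses at the *lowest* SNR and supplies almost all samples. The other devices remove its bias, and their budgets do not enter the constant. The $o(1)$ term in (4) leaves room to round the snapshot counts to integers.

### C. The Number of SNR Levels

**Theorem 4.** Fix $\delta\le\delta_{a/2}$. There are constants $c,C$ such that, for all $B\ge e$ and all $K\ge1$,

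$$c\,\frac{\ell_K(B)}B\ \le\ \inf_{\sum_kD_k\gamma_k\le B}\mathcal R_\delta(\mathcal A)\ \le\ C\,\frac{\ell_K(B)}B .$$

In particular, the optimal gap is $O(1/B)$ if and only if $K\ge\log^*B-O(1)$.

*Proof.* See Appendix F. ∎

The same statement describes a single device that may use $K$ different snapshot counts.

### D. Non-IID Data

Now let device $k$ sample from $Q_k\in\mathcal U_\delta$, where $\|Q_j-Q_k\|_*\le\zeta$ for all $j,k$. The objective is $F_{\bar Q}$ with $\bar Q=\sum_k\rho_kQ_k$, for fixed positive weights $\rho_k$ that sum to one. This condition implies the gradient-dissimilarity assumption of [1], with constant $2K\zeta^2$. Our lower bound therefore applies under that assumption, while our upper bound uses the stronger condition.

**Theorem 5.** Fix $K$, the budget ratios of Theorem 3, and $\delta\le\delta_{a/2}$. For all large $B$ and all $\zeta\in[0,1]$, the minimax gap under the best allocation is within constant factors of

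$$\frac{\ell_K(B)}B+\min\Big\{\zeta^2,\frac{\log B}B\Big\}.$$

*Proof.* See Appendix F. ∎

Thus, for $K\ge2$, different SNRs across devices improve the order exactly when $\zeta^2=o(\log B/B)$.

### E. Complexity Analysis

Algorithm 1 needs $K(I+J)$ successful uploads, and each round delivers a pending one with probability at least $q_{\min}$. By the Chernoff bound, it finishes within

$$E_G=\big\lceil(2K(I+J)+16\log n)/q_{\min}\big\rceil$$

rounds, except with probability $n^{-2}$. Since $\mathcal W$ is bounded, stopping at that point adds only $O(n^{-2})$ to the gap.

For fixed $K$ and $J$, allocation (4) therefore needs $O(\log B)$ rounds. Device $k$ performs $O(D_k+\log B)=o(B)$ evaluations of a per-sample term of (2). If each upload and each evaluation costs a fixed energy, sensing dominates the total. Each evaluation is a $d$-dimensional integral, however, and we make no claim of practical efficiency in high dimension.

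## V. Conclusion

We have determined the local minimax gap of ISAC-enabled softmax regression as a function of sensing energy. With IID data and one SNR per device, the inverse-energy law is missed by a $K$-fold iterated logarithm. The exact constant is set by the complex poles of the softmax. Equal SNRs cost a full logarithm, and sufficient heterogeneity makes that logarithm unavoidable.

The results concern fixed dimension, fixed regularization and neighborhoods that allow small unbounded perturbations. Growing dimension and features with a known bounded support remain open.

## Appendix A: Notations and Basic Facts

We write $\varphi_s$ for the $\mathcal N(0,s^2)$ density and $\|X\|_{L^r}=(E\|X\|^r)^{1/r}$.

Every moment of $x$ is bounded uniformly over $\mathcal U_1$. On this class $F_Q$ is $\mu$-strongly convex and $L$-smooth, and its Hessian is uniformly Lipschitz. Hence $w\mapsto w-\nabla F_Q(w)/L$ is a $\varrho$-contraction. Since $F_Q(0)=\log M$, we have $\|w^Q\|^2\le2\log M/\mu$.

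The bound $\|g\|\le\sqrt2\|x\|$ gives

$$\sup_w\|\nabla F_Q-\nabla F_{Q'}\|\le\sqrt2\|Q-Q'\|_*,\qquad \|w^Q-w^{Q'}\|\le\sqrt2\|Q-Q'\|_*/\mu .$$

It follows that $\delta_b$ exists, and that $H_Q$, $\Sigma_Q$ and $V_Q$ are continuous in $Q$.

We also use a two-point bound. Suppose that two instances have minimizers $w,w'$, and that their per-sample $\chi^2$ divergences sum to at most $1/4$. By Pinsker's inequality, the two laws of the data are within total variation $1/2$. At every point, the two gaps sum to at least $\frac\mu4\|w-w'\|^2$. Hence every learner has, on one of the instances,

$$\text{expected gap}\ \ge\ \tfrac\mu{16}\|w-w'\|^2 . \tag{5}$$

## Appendix B: Proofs of Lemma 1 and Proposition 1

*Lemma 1(i).* The phases $\langle w_c,\operatorname{Im}z\rangle$ lie in an interval of length $\bar bR<\pi$. If $\vartheta$ is its midpoint, then

$$\operatorname{Re}\big(e^{-i\vartheta}S_w(z)\big)\ge\cos(\bar bR/2)\,S_w(\operatorname{Re}z).$$

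This gives both claims.

*Lemma 1(ii).* Write $w=w^P$. Relabel so that $\|w_1-w_2\|=\Lambda$, and put $v=(w_1-w_2)/\Lambda$. For $c\ge3$, the number $\langle w_c,v\rangle$ lies strictly between $\langle w_2,v\rangle$ and $\langle w_1,v\rangle$, because $\Lambda$ is the diameter and the class vectors are distinct.

Consider the points $e^{ir\langle w_c,v\rangle}$ on the unit circle. If $M=2$, take $r=a$, which makes them opposite. If $M\ge3$, take $r$ slightly above $a$. The points then cut the circle into arcs shorter than $\pi$, so $0$ is interior to their convex hull.

In both cases $\sum_c\alpha_ce^{ir\langle w_c,v\rangle}=0$ for some $\alpha_c>0$. By affine independence, there is $x_0$ with $\langle w_c-w_1,x_0\rangle=\log(\alpha_c/\alpha_1)$ for all $c$. Then $S_w(x_0+irv)=0$. ∎

*Proposition 1.* Let $w\in\mathcal W$ and $\|\operatorname{Im}z\|\le\bar b$. By Lemma 1(i), both $g$ and $\partial_wg$ are holomorphic in $z$ and are $O(1+\|z\|^2)$. Also $|p(z)|\ge(1+\|\operatorname{Re}z\|^2)^{d+2}$. Shifting the integral that defines $\Theta_y$ by $-i\bar b\,\omega/\|\omega\|$ gives

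$$\|\Theta_y(w;\omega)\|+\|\partial_w\Theta_y(w;\omega)\|\le Ce^{-\bar b\|\omega\|}. \tag{6}$$

By Fourier inversion, $\nabla F_Q$ is given by (2) with $\hat m_y$ replaced by

$$m_y(\omega)=E_Q\big[1\{\text{label}=y\}\,p(x)e^{i\langle\omega,x\rangle}\big],\qquad |m_y|\le C .$$

Put $t=\|\omega\|$. Apply $p(-i\nabla_\omega)$ to the identity $E[e^{t^2/(2\gamma)+i\langle\omega,\tilde x\rangle}\mid x]=e^{i\langle\omega,x\rangle}$. This gives $E[U_\gamma\mid x]=p(x)e^{i\langle\omega,x\rangle}$, so $E\hat m_y=(1-1/N(t))m_y$.

Moreover,

$$U_\gamma(\omega;\tilde x)=\Pi(\tilde x,\omega,1/\gamma)\,e^{t^2/(2\gamma)+i\langle\omega,\tilde x\rangle}, \tag{7}$$

where $\Pi$ is a polynomial of degree at most $2d+4$ in $\omega$, and $\Pi(x,\omega,0)=p(x)$. Since $\gamma\ge\gamma_0$, it follows that $\|U_\gamma\|_{L^4}\le C(1+t)^{2d+4}e^{t^2/(2\gamma)}$.

Independent centered complex variables satisfy $E|\sum X_j|^4\le3(\sum\|X_j\|_{L^4}^2)^2$. Using $\sum_kD_ke^{-t^2/\gamma_k}\le N(t)$, we obtain

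$$\|\hat m_y-m_y\|_{L^4}\le\frac{C(1+t)^{2d+4}}{\sqrt{N(t)}}\le C(1+t)^{2d+4}e^{bt}\sqrt{\Psi_b}. \tag{8}$$

By (6), $\Delta\le C\sum_y\int e^{-\bar b\|\omega\|}|\hat m_y-m_y|\,d\omega$. Minkowski's inequality, (8) and $\bar b>b$ complete the proof. ∎

## Appendix C: Proofs of Lemma 2 and Theorem 1

*Lemma 2.* Oscillating perturbations are standard in deconvolution [13]. We multiply one by the softmax denominator with a single zero removed, so that exactly one pole remains. Cancelling poles by a weight appears, for upper bounds, in [5].

**Step 1: the base law.** Choose $b_0\in(a,b)$. Choose $s$ so large that $\kappa=\sqrt{1+1/(s^2\gamma_0)}$ satisfies $\kappa b_0\le b$. Take $x_0$ and $v$ from Lemma 1(ii), applied to $b_0$.

Let $\Gamma$ be the law of $(x_0+Xv,1)$, where $X$ has density $\varphi_{2s}$. Put $Q_0=(1-\eta)P+\eta\Gamma$ and $w^0=w^{Q_0}$. As $\eta\to0$, we have $w^0\to w^P$. By Hurwitz's theorem, we can fix $\eta>0$ so small that $Q_0\in\mathcal U_{\delta/2}$ and the entire function

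$$S(z)=S_{w^0}(x_0+zv),\qquad z\in\mathbb C,$$

has a zero $z_0$ with $0<\operatorname{Im}z_0<b_0$. Then $T(z)=S(z)/(z-z_0)$ is entire, and $|T(z)|\le Ce^{C|\operatorname{Re}z|}$.

**Step 2: a perturbation that the noise hides.** For $u=\kappa t$, define

$$\psi(z)=T(z)e^{iuz}\varphi_s(z),\qquad h=\psi-\varphi_s\int_{\mathbb R}\psi .$$

Then $\int h=0$. For real $x$ and $r$,

$$|\psi(x+ir)|\le C\varphi_{2s}(x)\,e^{-ur+r^2/(2s^2)} .$$

Shifting the contour to height $r=s^2u$ gives $|\int\psi|\le Ce^{-s^2u^2/2}$. In particular, $|h|\le C\varphi_{2s}$ on $\mathbb R$.

In the convolution $\psi*\varphi_{\gamma^{-1/2}}$, a shift to height $r$ multiplies the modulus of the noise kernel by $e^{\gamma r^2/2}$. Take $r=u/(\gamma+s^{-2})$. Since $s^2u^2\ge u^2/(\gamma+s^{-2})\ge t^2/\gamma$, we get

$$|h*\varphi_{\gamma^{-1/2}}|\le Ce^{-t^2/(2\gamma)}\ \varphi_{2s}*\varphi_{\gamma^{-1/2}} . \tag{9}$$

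**Step 3: its effect on the gradient.** Let

$$f(z)=(\langle v,x_0\rangle+z)\,\sigma_2(w^0;x_0+zv).$$

For real $z$, this is the component along $v$ of the second block of $g(w^0;x_0+zv,1)$. We have $fT=\Xi/(z-z_0)$, where

$$\Xi(z)=(\langle v,x_0\rangle+z)\,e^{\langle w_2^0,x_0+zv\rangle}.$$

The function $\Xi$ is entire, and $\Xi(z_0)\ne0$ because $z_0$ is not real. Moving the contour to height $b_0$ gives

$$\int fh=2\pi i\,\Xi(z_0)\varphi_s(z_0)e^{iuz_0}+O(e^{-b_0u})+O(e^{-s^2u^2/2}).$$

The first term dominates for large $u$. Hence $|\int fh|\ge ce^{-b_0u}\ge ce^{-bt}$ for $t\ge t_0$.

**Step 4: the alternative law.** Choose $\vartheta$ with $e^{i\vartheta}\int fh=|\int fh|$. Let $\nu_t$ be the image of $\eta\operatorname{Re}(e^{i\vartheta}h(x))\,dx$ under $x\mapsto(x_0+xv,1)$. It has total mass zero, and $|\nu_t|\le C\eta\Gamma\le CQ_0$. Therefore $\|\nu_t\|_*\le C$, and $Q=Q_0+\theta\nu_t$ is a law in $\mathcal U_\delta$ for $\theta\le\theta_0$.

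The noise orthogonal to $v$ is independent of the noise along $v$. Thus (9) gives $|\nu_t^\gamma|\le Ce^{-t^2/(2\gamma)}Q_0^\gamma$, which proves the $\chi^2$ bound. Finally,

$$L\|w^Q-w^0\|\ge\|\nabla F_Q(w^0)\|=\theta\Big\|\int g(w^0;\cdot)\,d\nu_t\Big\|\ge\theta\eta\Big|\int fh\Big| .\qquad∎$$

*Theorem 1(i).* For $t\ge t_0$, apply Lemma 2 with exponent $b'$ and $\theta=c/\sqrt{N(t)}$. For small $c$, the divergences sum to at most $1/4$. Then (5) gives $\mathcal R_\delta\ge ce^{-2b't}/N(t)$. For $t<t_0$ we have $e^{-2b't}/N(t)\le1/N(t_0)$, so the bound at $t_0$ suffices.

*Theorem 1(ii).* Keeping at least a fraction $f\le1$ of each dataset leaves at least $fN(t)$ in place of $N(t)$. By Proposition 1, the uniform error $\Delta_j$ of $\hat g_j$ satisfies

$$\|\Delta_j\|_{L^4}\le C\varrho^{-(I-j)_+/2}\sqrt{\Psi_b}.$$

Projection is nonexpansive, so

$$\|w^{(j)}-w^Q\|\le\varrho\|w^{(j-1)}-w^Q\|+\Delta_j/L .$$

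For $j\ge I$ we have $(I-l)_+\le j-l$ whenever $l\le j$. Also $\varrho^I\le1/n\le\sqrt{\Psi_b}$. Hence

$$\|w^{(j)}-w^Q\|_{L^4}\le C\varrho^j+C\sqrt{\Psi_b}\sum_{l\le j}\varrho^{(j-l)/2}\le C\sqrt{\Psi_b},\qquad j\ge I. \tag{10}$$

Smoothness now bounds the expected gap by $C\Psi_b$. ∎

## Appendix D: Proof of Theorem 2

*Part (i).* Give the learner $n$ clean samples, from which it can simulate the sensed data. We use the van Trees argument [14]. Write $H=H_P$ and

$$\chi=H^{-1/2}\big(g(w^P;\cdot)-E_Pg(w^P;\cdot)\big),\qquad E_P\|\chi\|^2=2V .$$

Take a bounded centered $\bar\chi$ close to $\chi$ in $L^2(P)$. For $h$ in a small cube around $0\in\mathbb R^{Md}$, the laws $dQ_h=(1+\langle h,\bar\chi\rangle)\,dP$ lie in $\mathcal U_\delta$. By the implicit function theorem, $\phi(h)=H^{1/2}w^{Q_h}$ is $C^1$, and $\operatorname{div}\phi(0)=-E_P\langle\chi,\bar\chi\rangle$.

Fix $\epsilon>0$, and let $\|\cdot\|_H$ be the norm defined by $H$. Choose $r$ and the cube so small that $\|w^{Q_h}-w^P\|_H\le r$ and $\nabla^2F_{Q_h}\succeq(1-\epsilon)H$ on the ball $\|w-w^P\|_H\le3r$. Let $\hat w'$ be the $H$-projection of $\hat w$ onto the concentric ball of radius $r$, and put $\hat\phi=H^{1/2}\hat w'$. Convexity gives

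$$G_{Q_h}(\hat w)\ge\tfrac{1-\epsilon}2\min\{\|\hat w-w^{Q_h}\|_H,2r\}^2\ge\tfrac{1-\epsilon}2\|\hat\phi-\phi(h)\|^2 .$$

Give $h$ a $C^1$ prior density $\varpi$ that vanishes on the boundary of the cube and has finite Fisher information $I_\varpi$. Let $p_h$ be the likelihood of the clean samples. Integration by parts gives

$$E\big\langle\hat\phi-\phi(h),\nabla_h\log(\varpi p_h)\big\rangle=E\operatorname{div}\phi(h).$$

By Cauchy–Schwarz,

$$E\|\hat\phi-\phi(h)\|^2\ge\frac{(E\operatorname{div}\phi(h))^2}{I_\varpi+n\,E_hE_P\big[\|\bar\chi\|^2/(1+\langle h,\bar\chi\rangle)\big]} .$$

Let $n\to\infty$, shrink the cube, and then let $\epsilon\to0$ and $\bar\chi\to\chi$. The resulting lower bound on $\liminf n\mathcal R_\delta$ is $\frac12(2V)^2/(2V)=V$.

*Part (ii).* All estimates below are uniform over $Q\in\mathcal U_\delta$, and the constants do not depend on $J$. Put $\varepsilon=\hat g(w^Q)$, so that $\|\varepsilon\|\le\Delta$.

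**Step 1: linearization.** For $j\ge I$, write $\hat g(w^{(j)})=\nabla F_Q(w^{(j)})+\varepsilon+r_j$. Then $\|r_j\|\le\Delta\|w^{(j)}-w^Q\|$. Proposition 1 and (10) give $\|r_j\|_{L^2}\le C\Psi_b$.

Let $\tilde w$ minimize $F_Q(w)+\langle\varepsilon,w\rangle$ over $\mathcal W$. Then $\|\tilde w-w^Q\|\le\|\varepsilon\|/\mu$. The point $\tilde w$ is the fixed point of the iteration without $r_j$, so contraction gives

$$\|w^{(I+J)}-\tilde w\|_{L^2}\le C\varrho^J\sqrt{\Psi_b}+C\Psi_b .$$

We also have $\|\tilde w-w^Q+H_Q^{-1}\varepsilon\|\le C\|\varepsilon\|^2$. If $\|\varepsilon\|<\mu r_0$, then $\tilde w$ is interior and this is Taylor's formula. Otherwise it follows from the trivial bound $2\|\varepsilon\|/\mu$.

Expand $G_Q$ to second order at $w^Q$, and bound the cubic remainder by (10). This yields

$$\sqrt{E\,G_Q(w^{(I+J)})}\le\sqrt{\tfrac12E\,\varepsilon^TH_Q^{-1}\varepsilon}+C\varrho^J\sqrt{\Psi_b}+C\Psi_b^{3/4}. \tag{11}$$

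**Step 2: comparison with clean data.** Define

$$m_y^\circ(\omega)=\frac1n\sum_{k,j}1\{y_{kj}=y\}\,p(x_{kj})e^{i\langle\omega,x_{kj}\rangle}.$$

Using $m_y^\circ$ in (2) at $w^Q$ gives $\varepsilon^\circ=\mu w^Q+n^{-1}\sum_{k,j}g(w^Q;x_{kj},y_{kj})$. This vector has mean $\mu w^Q/n$ and covariance $(n-1)\Sigma_Q/n^2$. Hence

$$\tfrac12E\,\varepsilon^{\circ T}H_Q^{-1}\varepsilon^\circ\le V_Q/n+C/n^2 .$$

We claim that $\sqrt n\,\|\varepsilon-\varepsilon^\circ\|_{L^2}\to0$. On a bounded set of frequencies, $N(\|\omega\|)/n\to1$ uniformly, because $\min_k\gamma_k\to\infty$. There $\hat m_y-m_y^\circ$ has mean $O(1/n)$. It also equals $1/n$ times a sum of $n-1$ independent terms

$$1\{y_{kj}=y\}\Big[\frac{n\,e^{-\|\omega\|^2/\gamma_k}}{N(\|\omega\|)}U_{\gamma_k}(\omega;\tilde x_{kj})-p(x_{kj})e^{i\langle\omega,x_{kj}\rangle}\Big].$$

By (7) and the moment bounds, these terms tend to zero in $L^2$, uniformly. So $\sqrt n\,\|\hat m_y-m_y^\circ\|_{L^2}\to0$ uniformly on bounded sets.

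For all $\omega$, (8) and the boundedness of $n\Psi_b$ bound the same quantity by $C(1+\|\omega\|)^{2d+4}e^{b\|\omega\|}$. This is integrable against (6), which proves the claim.

By (11), the worst-case expected gap, multiplied by $n$, has upper limit at most $(\sqrt{V_\delta}+C\varrho^J)^2$. Let $J\to\infty$. ∎

## Appendix E: Proofs of Lemma 3 and Theorem 3

*Lemma 3.* Choose $b'\in(a,b)$. Theorem 1(i) gives a constant $c_1>0$ with

$$N(t)\ge c_1(\bar B/\lambda)\,e^{-2b't}\qquad\text{for all }t\ge0. \tag{12}$$

Since $N(0)\le2\bar B/\gamma_1$, we get $\gamma_1\le C\lambda$.

Fix $j$, and take $t=2b\gamma_j+t'$ with $t'=C(1+\log\lambda)$. For $k\le j$ we have $t^2/\gamma_k\ge2bt$. These devices therefore contribute at most

$$(\bar B/\gamma_0)\,e^{-2b't}e^{-2(b-b')t'}$$

to $N(t)$. If the constant in $t'$ is large, this is at most half of the right side of (12).

The rest of $N(t)$ is at most $1+\bar B/\gamma_{j+1}\le2\bar B/\gamma_{j+1}$. Hence $\gamma_{j+1}\le(4\lambda/c_1)e^{2b't}$, and taking logarithms proves the lemma. ∎

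*Theorem 3, lower bound.* Abbreviate $\ell_j=\ell_j(B)$. It suffices to treat sequences of allocations with gap $O(\ell_K/B)$. Fix $b>a$, and apply Lemma 3 with $\bar B=KB$ and $\lambda=O(\ell_K)$.

The additive term in the lemma is $O(\log\ell_K)$, which is $o(\ell_j)$ for every $j\le K$. Downward induction from $\gamma_{K+1}=KB$ gives

$$\gamma_j\ge(1-o(1))\,\frac{\ell_{K+1-j}}{4b^2},\qquad j=K,\dots,1 .$$

Letting $b\downarrow a$ proves the necessary condition on the SNRs. Each device has budget at most $B$, so

$$n\le1+\sum_j\frac B{\gamma_j}\le(1+o(1))\frac{4a^2B}{\ell_K}.$$

Also $n\to\infty$, because the gap tends to zero and is at least $c/n$. Theorem 2(i) now gives the lower bound $V/(4a^2)=V\Lambda^2/(4\pi^2)$.

*Theorem 3, upper bound.* Fix $0<b_1<b<a$ and use (4). Put $t_j=2b_1\gamma_j$ and $\Phi_j(t)=2bt-t^2/\gamma_j$, so that $e^{2bt}N(t)\ge D_je^{\Phi_j(t)}$. For large $B$, there are three ranges.

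- On $[0,t_1]$ we have $\Phi_1\ge0$, so $e^{2bt}N(t)\ge D_1$.
- For $2\le j\le K$, we have $\gamma_{j-1}^2/\gamma_j\to0$ and $\log\gamma_j\sim4b_1^2\gamma_{j-1}$. Therefore
$$\Phi_j(t_{j-1})=(b/b_1+o(1))\log\gamma_j,\qquad \Phi_j(t_j)=4b_1(b-b_1)\gamma_j .$$
Both values exceed $\log\gamma_j$. By concavity, $e^{2bt}N(t)\ge D_j\gamma_j\ge\beta_jB/2$ on $[t_{j-1},t_j]$.
- For $t\ge t_K$, we have $e^{2bt}\ge e^{4bb_1\gamma_K}\ge B$.

Since $D_1=o(B)$, it follows that $\Psi_b\le1/D_1$. Moreover $n\sim D_1\sim4b_1^2B/\ell_K$, and $\min_k\gamma_k\to\infty$. Theorem 2(ii) gives

$$\limsup_{B\to\infty}\frac{B\,\mathcal R_\delta^*(B)}{\ell_K}\le\frac{V_\delta}{4b_1^2}\qquad(\delta\le\delta_b).$$

Let $\delta\to0$ and then $b_1\uparrow a$.

Finally, devices with a common SNR form a single dataset with budget $B\sum_k\beta_k$. Rounding loses at most $K$ samples, so the last assertion is the case $K=1$. ∎

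## Appendix F: Proofs of Theorems 4 and 5

*Theorem 4, lower bound.* Write $\mathcal R=\mathcal R_\delta(\mathcal A)$ and $\lambda=\max\{1,B\mathcal R\}$. Since $\mathcal R\ge c/n\ge c\gamma_0/(2B)$, we have $\lambda\le CB\mathcal R$.

Apply Lemma 3 with $\bar B=B$, and put $x_j=\max\{\gamma_j,\lambda\}$. Then $x_1\le C\lambda$ and $\log x_{j+1}\le C_1x_j$, where $C_1\ge1$ does not depend on $K$. The numbers $y_j=2C_1x_j\ge1$ satisfy $\log y_{j+1}\le y_j$ and $y_{K+1}\ge B$. Therefore

$$\ell_K(B)\le y_1\le CB\mathcal R .$$

*Theorem 4, upper bound.* Let $K'$ be the largest $j\in\{1,\dots,K\}$ with $\ell_{j-1}(B)\ge e$, and put $x_j=\ell_{K'+1-j}(B)$. Then

$$x_{j+1}=e^{x_j}\ge2x_j,\qquad x_{K'+1}=B,\qquad 1\le x_1\le e\,\ell_K(B).$$

Set $b=a/2$ and $C_2=\max\{1,2/b^2\}$. Use only $K'$ devices, with

$$\gamma_j=C_2x_j,\qquad D_j=\Big\lfloor\frac{Bx_1}{2C_2x_j^2}\Big\rfloor .$$

The total cost is at most $\frac B2\sum_jx_1/x_j\le B$.

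Put $t_j=b\gamma_j$. For $t\le t_j$ we have $e^{2bt}N(t)\ge(1+D_j)e^{bt}$. On $[0,t_1]$ this is at least $B/(2C_2x_1)$. On $[t_{j-1},t_j]$ with $j\ge2$, we have $e^{bt}\ge e^{2x_{j-1}}=x_j^2$, so it is at least $Bx_1/(2C_2)$. For $t\ge t_{K'}$, we have $e^{2bt}\ge B^4$.

Thus $\Psi_b\le2C_2x_1/B$, and Theorem 1(ii) applies. ∎

*Theorem 5, upper bound.* Take $b=a/2$. We give two schemes and use the better one.

First, use (4) with some $b_1<b$. Replacing the common law $\bar Q$ by the laws $Q_k$ changes $E\hat m_y$ by at most $C\zeta$, and it preserves the bound on the fluctuations. Proposition 1 therefore holds for $F_{\bar Q}$ with an additional term $C\zeta$, also for subsamples. The recursion leading to (10) gives gap $C(\ell_K(B)/B+\zeta^2)$.

Second, let each device use the $K=1$ version of (4) for its own budget, and form its own estimator (2) of $\nabla F_{Q_k}$. The average of these estimators with weights $\rho_k$ has uniform error at most $C\sqrt{\log B/B}$ in $L^4$. The same recursion gives gap $C\log B/B$.

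*Theorem 5, lower bound.* The IID instances give the term $c\,\ell_K(B)/B$, by Theorem 3. For the other term, we may assume that the minimax gap of the allocation is at most $\log B/B$.

Apply Lemma 3 to the IID instances, with $\bar B=KB$ and $\lambda=K\log B$. It shows that the largest SNR is at least $c\log B$. Hence some device $k$ has $1+D_k\le CB/\log B$.

Compare two instances built from Lemma 2. In the first, all devices have law $Q_0$. In the second, device $k$ alone has law $Q_0+\theta\nu_{t_0}$, where

$$\theta=c\min\{\zeta,(1+D_k)^{-1/2}\}.$$

For small $c$, both instances are admissible and the divergences sum to at most $1/4$. The second mixture is $Q_0+\rho_k\theta\nu_{t_0}$, so the two minimizers are at least $c\theta$ apart. By (5), the gap is at least $c\min\{\zeta^2,\log B/B\}$. ∎

## References

[1] L. Jiang, K. Meng, M. Temiz and C. Masouros, "ISAC for AI: A trade-off framework across data acquisition and transfer in federated learning," arXiv:2605.11915, 2026.

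[2] M. Karbalayghareh, D. J. Love and C. G. Brinton, "Distributed edge learning under imperfect data sensing," arXiv:2607.18649, 2026.

[3] L. A. Stefanski, "Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models," *Commun. Statist. Theory Methods*, vol. 18, 1989.

[4] L. A. Stefanski and R. J. Carroll, "Conditional scores and optimal scores for generalized linear measurement-error models," *Biometrika*, vol. 74, 1987.

[5] C. Butucea and M.-L. Taupin, "New M-estimators in semi-parametric regression with errors in variables," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 44, 2008.

[6] M. Pensky, "Minimax theory of estimation of linear functionals of the deconvolution density with or without sparsity," *Ann. Statist.*, vol. 45, 2017.

[7] A. Delaigle and A. Meister, "Density estimation with heteroscedastic error," *Bernoulli*, vol. 14, 2008.

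[8] M. B. Giles, "Multilevel Monte Carlo methods," *Acta Numerica*, vol. 24, 2015.

[9] G. Daras, Y. Cherapanamjeri and C. Daskalakis, "How much is a noisy image worth? Data scaling laws for ambient diffusion," arXiv:2411.02780, 2024.

[10] Y. Wang, T. Z. Baharav, Y. Han, J. Jiao and D. Tse, "Beyond the best: Estimating distribution functionals in infinite-armed bandits," in *Proc. NeurIPS*, 2022.

[11] S. P. Nguyen, "Where curvature matters in adaptive estimation of nested expectations," arXiv:2612.50848.

[12] M. P. Friedlander and M. Schmidt, "Hybrid deterministic-stochastic methods for data fitting," *SIAM J. Sci. Comput.*, vol. 34, 2012.

[13] J. Fan, "On the optimal rates of convergence for nonparametric deconvolution problems," *Ann. Statist.*, vol. 19, 1991.

[14] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.
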